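# Partitions of unity and the cost of near-kernel coarse solves for positive Maxwell equations

Claude

*Autonomous unpublished manuscript*

**Contents**

1. Domain decomposition and preliminaries
2. A tractable coarse problem
3. A universal coarse problem

**Abstract.** The two-level preconditioners of Bootland, Dolean, Nataf and Tournier for positive Maxwell equations use a coarse space of gradients multiplied by a partition of unity. We ask whether this coarse problem is any easier than the original one. For lowest-order edge elements on a uniform mesh of the cube, the answer depends on the partition of unity.

Even with constant coefficients and cubic subdomains, suitably placed weights $0,\frac12,1$ make one coarse solve deliver the solution of an arbitrary nonsingular integer system. The reduction has nearly linear size for three-dimensional stencil systems with entries of logarithmic length. Other placements of these weights make every localised basis of the coarse space exponentially ill-conditioned, although the exact two-level method has a bounded condition number.

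In the other direction, every such coarse space has an explicit enlargement that is uniformly preconditioned by three graph Laplacian solves, provided the largest mass coefficient times the largest permeability near the overlaps is bounded. The standard Boolean and multiplicity weights on cubic subdomains need no enlargement.

## 1 Domain decomposition and preliminaries

### 1.1 Domain decomposition

We adopt the setting of [1], specialised to the unit cube $\Omega$ with a uniform mesh of cubic cells of side $h$. Let $A$ be the matrix of

$$a(u,v)=\int_\Omega \mu^{-1}\operatorname{curl}u\cdot\operatorname{curl}v+\gamma\varepsilon\,u\cdot v$$

on the lowest-order Nédélec space with zero tangential trace. Here $\gamma>0$, and $\mu,\varepsilon$ are positive and constant on each cell. The unknowns are the integrals along the $n$ oriented edges not contained in $\partial\Omega$. Let $d_0$ be the gradient matrix, from interior vertices to edges, and $d_1$ the curl matrix, from edges to interior faces. The near-kernel is $G:=\operatorname{range}d_0$.

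The subdomains $\Omega_1,\dots,\Omega_N$ are closed unions of cells, and $R_i$ is the restriction to the edges in $\Omega_i$. A partition of unity is a family of diagonal matrices $D_i\ge0$ with $\sum_iR_i^TD_iR_i=I$. The *split near-kernel* is

$$V_G:=\sum_{i=1}^NR_i^TD_iR_i\,G .$$

If the columns of $Z$ form a basis of $V_G$, we put $E:=Z^TAZ$, $T:=ZE^{-1}Z^T$ and $P_0:=TA$.

Let $A_j:=R_jAR_j^T$, let $A_j^{Neu}$ be the local Neumann matrix, and let $\xi_{0j}$ be the $A_j$-orthogonal projection on $R_jG$. By [1, Section 2.1], the preconditioner $M_{AS}^{-1}=T+(I-P_0)\sum_jR_j^TA_j^{-1}R_j(I-P_0^T)$ satisfies

$$\kappa(M_{AS}^{-1}A)\le k_0(1+k_1\tau_0),\qquad \tau_0:=\max_j\max_{V\ne0}\frac{\|D_j(I-\xi_{0j})V\|_{A_j}^2}{\|V\|_{A_j^{Neu}}^2}.\tag{1}$$

Here $k_0:=\max_i\#\{j:R_jAR_i^T\neq0\}$ and $k_1$ is the overlap multiplicity. GenEO vectors are added only when the chosen threshold is below $\tau_0$.

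If $E$ is replaced by a symmetric positive definite (SPD) matrix $\tilde E$, the condition number is bounded in terms of $k_0,k_1,\tau_0$ and the extreme eigenvalues of $E\tilde E^{-1}$; see [1, Section 2.3], which follows [3]. The proofs of both estimates use only that the coarse space *contains* $V_G$.

A *box decomposition* consists of the cubes of a coarse grid of size $H\le\frac12$, each enlarged within $\overline\Omega$ by $\delta$ in the maximum norm. Both $H$ and $\delta$ are multiples of $h$, and $h\le\delta\le H/4$. It has two standard partitions of unity. The *Boolean* one gives each edge to the half-open coarse cube containing its midpoint. The *multiplicity* one shares each edge equally among the subdomains containing it.

### 1.2 The question and earlier work

The dimension of $V_G$ is proportional to $n$, and the efficient solution of the coarse problem is left open in [2]. Since $V_G$ is generated by scalar potentials, one might at least expect $E$ to be no harder to invert than $A$. We ask whether this is so. The natural test is $\mu=\varepsilon=1$, where fast sine and cosine transforms invert $A$ in $O(n\log n)$ operations.

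To make the question independent of the basis, we call $\tilde U$ a *coarse solve of accuracy $\zeta$* for a right-hand side $F$ if

$$\|\tilde U-TF\|_A\le\zeta\,\|F\|_{A^{-1}} .$$

Its cost includes any set-up. Section 2 identifies partitions of unity for which coarse solves reduce to graph Laplacians, and gives an enlargement of $V_G$ for all others. Section 3 constructs partitions of unity for which the expectation above fails, first by a reduction from general linear systems and then by an unconditional condition number bound.

The closest earlier result is that of Kyng and Zhang [4], who reduced general linear systems to two-commodity systems on arbitrary graphs. The weights $0,\frac12,1$ on two subdomains produce rows of their three types. In our problem the graph and the operator are fixed, and only the partition of unity can be chosen. Related reductions are known for simplicial Laplacians [5] and for Maxwell problems [6]. In those results the underlying problem is itself hard, whereas here it can be solved by fast transforms.

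We borrow the encoding by three partitions from De Loera and Onn [7] and the routing argument from Kolmogorov and Barzdin [8]. The treatment of curl–curl systems through graph Laplacians follows ideas of Cohen et al. [9]. Ill-conditioned partition of unity bases are familiar from generalised finite elements [13]; our lower bound holds for every localised basis.

### 1.3 Preliminaries

We write $|\cdot|$ for the Euclidean norm, and $c,C$ for positive constants that are absolute unless stated otherwise. Costs count arithmetic operations. The notation $\tilde O$ hides powers of the logarithms of the problem size, the accuracy, $\gamma$, and the extreme values of $\mu$ and $\varepsilon$.

Define diagonal matrices by summing over the cells $K$ that contain an edge $e$ or a face $f$:

$$(W_1)_{ee}:=\gamma h\sum_{K\supset e}\varepsilon_K,\qquad (W_2)_{ff}:=h^{-1}\sum_{K\supset f}\mu_K^{-1}.$$

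Scaling on each cell gives

$$cA_*\le A\le CA_*,\qquad A_*:=d_1^TW_2d_1+W_1.\tag{2}$$

In particular $\kappa(A)\le C(1+(\gamma h^2)^{-1})$ when $\mu=\varepsilon=1$.

We use three standard facts about the cube [11]. The kernel of $d_1$ is $G$. The range of $d_1$ consists of the face vectors with zero net flux out of each cell. Finally,

$$\operatorname{dist}(U,G)\le Ch^{-1}|d_1U|.\tag{3}$$

We also use the theorem of Spielman and Teng [10]. For a weighted graph Laplacian $L$ with $O(n)$ nonzeros, possibly with grounded vertices, a randomised algorithm builds a symmetric operator between $(1-\zeta)L^\dagger$ and $(1+\zeta)L^\dagger$. Building and applying it cost $\tilde O(n)$ in expectation.

The *weight* of an edge $e$ is the probability vector $w(e)\in\mathbb R^N$ whose $i$th entry is the diagonal entry of $R_i^TD_iR_i$ at $e$. A probability vector is *admissible* on a set if it is supported on subdomains containing that set. Choosing a partition of unity amounts to choosing an admissible weight on each edge. Any two distinct weights are linearly independent.

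For an interior vertex $v$ and a weight $w$ occurring at $v$, let $z_{v,w}$ be the column $v$ of $d_0$ with the entries on edges of other weights set to zero. If $Y\in\mathbb R^n$ is viewed as a flow, $z_{v,w}^TY$ is its net inflow at $v$ along edges of weight $w$.

**Lemma 1.1.** *A vector $Y$ lies in the Euclidean orthogonal complement $V_G^\perp$ if and only if*

$$\sum_w(z_{v,w}^TY)\,w=0\quad\text{at every interior vertex }v.\tag{4}$$

**Proof.** The columns of the matrices $R_i^TD_iR_id_0$ span $V_G$, and column $v$ of the $i$th matrix is $\sum_ww_iz_{v,w}$. ∎

## 2 A tractable coarse problem

### 2.1 The underlying graph

Call a partition of unity *locally independent* if the distinct weights at each interior vertex are linearly independent. In that case (4) says that every $z_{v,w}^TY$ vanishes, so

$$V_G=\operatorname{span}\{z_{v,w}\}.\tag{5}$$

This is the space of gradients on a graph. Its vertices are the pairs $(v,w)$, together with one grounded vertex representing $\partial\Omega$. A mesh edge $vv'$ of weight $w$ joins $(v,w)$ to $(v',w)$.

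Ground one further vertex in each component that has no grounded vertex. The remaining $z_{v,w}$ form a basis $Z$, and $Z^TZ$ is a grounded Laplacian with unit weights. Its eigenvalues are at most $12$, and summation along paths to ground shows that they are at least $n^{-2}$. Since $\lambda_{min}(A)Z^TZ\le E\le\lambda_{max}(A)Z^TZ$, preconditioned Chebyshev iteration and [10] give the following.

**Proposition 2.1.** *For a locally independent partition of unity, $V_G$ has a basis in which each vector is supported on the edges at one vertex and $\kappa(E)\le12n^2\kappa(A)$. A coarse solve costs $\tilde O(n\sqrt{\kappa(A)})$.*

### 2.2 An enlarged coarse space

Now let the partition of unity be arbitrary. Call an interior face *mixed* if its edges outside $\partial\Omega$ do not all have the same weight. Let $\mathcal F$ be the set of mixed faces, and define

$$\widehat V_G:=\{U\in\mathbb R^n:(d_1U)_f=0\text{ for all }f\notin\mathcal F\}.$$

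On a face that is not mixed, each generator of $V_G$ is a constant multiple of a gradient. Hence

$$V_G\subset\widehat V_G,\qquad\dim\widehat V_G\le\dim G+\#\mathcal F.$$

**Lemma 2.2.** *On a box decomposition, the Boolean and multiplicity partitions of unity are locally independent and satisfy $V_G=\widehat V_G$.*

**Proof.** In both cases $w(e)$ is a tensor product of three one-dimensional weights, evaluated at the coordinates of the midpoint of $e$. Around a vertex each factor takes at most two values, which are independent. Their tensor products are therefore independent, and (5) holds.

The edges of a given weight $w$ are those whose midpoints lie in a certain product of three intervals. The mesh vertices in this product span a box $Q$, which does not meet two opposite sides of $\Omega$. Each edge of weight $w$ either lies in $Q$, or leads from $Q$ to an interior vertex met by no other edge of weight $w$.

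Let $U\in\widehat V_G$, extended by zero to the boundary edges. Its circulation vanishes on every face of $Q$, so on $Q$ it is the gradient of a vertex function $\phi$. The set $Q\cap\partial\Omega$ is empty or connected, so we may take $\phi=0$ there. After extending $\phi$ along the protruding edges, the restriction of $U$ to the edges of weight $w$ equals $\sum_v\phi(v)z_{v,w}$. Summing over $w$ gives $U\in V_G$. ∎

### 2.3 Inexact coarse solves

In this subsection $Z$ is a basis of $\widehat V_G$ and $E=Z^TAZ$. The basis will not have to be computed. Put

$$L:=d_0^TW_1d_0,\qquad\Pi:=d_0L^{-1}d_0^TW_1,$$

$$\tilde A:=d_1^TW_2d_1+\Pi^TW_1\Pi,\qquad\tilde E:=Z^T\tilde AZ .$$

Thus $\Pi$ is the $W_1$-orthogonal projection on $G$. Let $\mu_{\mathcal F}$ be the largest value of $\mu$ on a cell with a mixed face, or zero if there is none, and set

$$\Theta:=\gamma\,\varepsilon_{max}\,\mu_{\mathcal F}.$$

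There are three points to check.

• **Spectral equivalence.** Clearly $\tilde A\le A_*$. For $U\in\widehat V_G$, the vector $d_1U$ is supported on $\mathcal F$, and (3) gives

$$U^T(A_*-\tilde A)U=\|(I-\Pi)U\|_{W_1}^2\le4\gamma h\,\varepsilon_{max}\operatorname{dist}(U,G)^2\le C\Theta\,\|d_1U\|_{W_2}^2 .$$

By (2), it follows that $c\tilde E\le E\le C(1+\Theta)\tilde E$.

• **A right inverse of the curl.** Take a face vector in the range of $d_1$, extended by zero to boundary faces. Put zero on all vertical edges and on the bottom side of $\Omega$. Determine the horizontal edges, layer by layer, from the fluxes through vertical faces. The fluxes through horizontal faces are then correct, because the net flux out of each cell is zero.

The resulting field vanishes on the lateral sides. On the top side it is the gradient of a function vanishing on the rim. Extend this function by zero and subtract its gradient. The construction uses only partial sums. It therefore defines a matrix $\Sigma$, with $d_1\Sigma=I$ on the range of $d_1$, such that $\Sigma$ and $\Sigma^T$ can be applied in $O(n)$ operations.

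• **Application of the inverse.** Restrict $\Sigma$ to vectors supported on $\mathcal F$. Let $W$ be the restriction of $W_2$ to $\mathcal F$, and let $\partial$ be the signed incidence matrix between cells and faces in $\mathcal F$. Every $U\in\widehat V_G$ has a unique representation

$$U=d_0\phi+(I-\Pi)\Sigma\beta,\qquad\partial\beta=0,$$

and $U^T\tilde AU=\phi^TL\phi+\beta^TW\beta$. Minimising $\frac12U^T\tilde AU-F^TU$ separately in $\phi$ and $\beta$ yields

$$Z\tilde E^{-1}Z^T=d_0L^{-1}d_0^T+(I-\Pi)\Sigma\Lambda\Sigma^T(I-\Pi)^T,\tag{6}$$

where

$$\Lambda:=W^{-1}-W^{-1}\partial^T(\partial W^{-1}\partial^T)^\dagger\partial W^{-1}.$$

The matrix $\partial W^{-1}\partial^T$ is a Laplacian on the graph of cells joined through mixed faces. Formula (6) requires one solve with it and two with $L$, because $L^{-1}d_0^TF$ serves in both terms.

Suitably damped Richardson iteration with (6) reaches accuracy $\zeta$ in $O((1+\Theta)\log(1/\zeta))$ steps. Its iteration matrix has $A$-norm at most one on $\mathbb R^n$. Errors from the inner solves therefore at worst add up, and inverse polynomial inner accuracy suffices. We have proved:

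**Theorem 2.3.** *For any decomposition and any partition of unity, the inexact coarse operator (6) on $\widehat V_G$ costs three graph Laplacian solves and $O(n)$ further operations. The eigenvalues of $E\tilde E^{-1}$ lie in $[c,C(1+\Theta)]$, and a coarse solve on $\widehat V_G$ costs $\tilde O((1+\Theta)n)$. For the two standard partitions of unity on a box decomposition, these statements hold on $V_G$ itself.*

Since $\widehat V_G\supset V_G$, the inexact method of [1] with (6) has a condition number bounded in terms of $k_0,k_1,\tau_0$ and $\Theta$.

## 3 A universal coarse problem

We return to $V_G$. At a vertex with dependent weights, condition (4) allows flows of different weights to be exchanged in fixed proportions. We use such vertices to write linear equations into $V_G^\perp$.

### 3.1 The underlying network

The points of $\{1,\dots,m\}^3$ are called *sites*. Two sites are *adjacent* if they differ by a coordinate unit vector.

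An *$(m,r)$-system* is a nonsingular integer system $Sx=b$, with $b\ne0$, whose equations and unknowns are distributed among the sites as follows. Each equation involves only unknowns within distance one of its site in the maximum norm. The nonzero coefficients and right-hand sides of the equations at any one site have at most $r$ binary digits in total.

Any nonsingular integer system with $b\neq0$ and $r$ digits in total is a $(1,r)$-system. A 27-point stencil with entries of $O(\log m)$ digits has $r=O(\log m)$. No symmetry or definiteness is assumed. We put

$$X:=1+2\|S\|_\infty|x|_\infty .$$

A *ternary $(m,r)$-matrix* has entries $0,\pm1$, no zero rows or columns, and at most three nonzeros per row. Its rows are distributed among the sites, at most $r$ per site. The rows meeting any given column lie at one site or at two adjacent sites.

**Lemma 3.1.** *From an $(m,r)$-system one can construct, in $O(m^3r)$ operations, a ternary $(m,Cr)$-matrix $B$ whose kernel is spanned by a single vector $\hat x$. This vector has $\hat x_0=1$, contains the entries of $x$ among its coordinates, and satisfies $|\hat x|_\infty\le X$.*

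**Proof.** Write the system as $Sx-x_0b=0$. Give each site a copy of $x_0$ and of every unknown within distance one. There are $O(r)$ copies per site, since $S$ has no zero column. Equate copies $y,y'$ of the same unknown at adjacent sites through a new unknown $y''$, placing $y-y''=0$ at one site and $y'-y''=0$ at the other.

Evaluate each equation at its own site by binary expansion. A doubling $y'=2y$ uses the two rows $y''-y=0$ and $y'-y-y''=0$. Each partial sum uses one new unknown and one row. A last row sets the total to zero. All new unknowns are determined by $(x_0,x)$, and for $x_0=1$ they are bounded by $X$. ∎

Given a ternary matrix $B$, introduce a *junction* $(k,j,\sigma)$ for each nonzero entry $B_{kj}$ and each $\sigma=\pm1$. Order the rows meeting each column cyclically. We partition the junctions into blocks in three ways:

- $\mathcal P_1$ has the *entry blocks* $\{(k,j,1),(k,j,-1)\}$;
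- $\mathcal P_2$ has the *column blocks* $\{(k,j,-1),(k',j,1)\}$, where $k'$ follows $k$ in column $j$;
- $\mathcal P_3$ has the *row blocks* $\{(k,j,\sigma B_{kj}):B_{kj}\ne0\}$, one for each $k$ and $\sigma$.

A function $\lambda$ on the junctions sums to zero on all entry and column blocks exactly when $\lambda(k,j,\sigma)=\sigma y_j$ for some vector $y$. Its sums on the row blocks are then $\sigma(By)_k$. Thus

$$\lambda\text{ sums to zero on all blocks}\iff\lambda(k,j,\sigma)=\sigma y_j\ \text{ for some }y\in\ker B.\tag{7}$$

To occupy all six mesh edges at a junction, put $\mathcal P_4=\mathcal P_5=\mathcal P_6:=\mathcal P_3$. For each *layer* $t\in\{1,\dots,6\}$ and each block of $\mathcal P_t$, add a *hub* vertex joined to the junctions of that block. A hub together with its edges is a *net*.

Junctions have degree six and hubs have degree at most three. Place each junction at the site of its row, and each hub at the site of one of its junctions. Every edge then joins equal or adjacent sites.

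**Lemma 3.2.** *Consider a graph of maximum degree six with at most $r$ vertices per site, whose edges join equal or adjacent sites. There is an integer $\ell\le C\sqrt r$, depending only on $r$, with the following property. Let the sites $s$ be represented by a regular array of mesh cubes $Q_s$ of side $\ell h$, with any spacing of at least $\ell h$. Then in $O(m^3r^{3/2})$ operations the graph can be drawn in the mesh so that:*

1. *its edges become internally disjoint mesh paths, called wires;*
2. *no other mesh edge joins two vertices of the drawing;*
3. *a wire between sites $s,s'$ lies in the interior of the convex hull of $Q_s\cup Q_{s'}$.*

**Proof.** Suppose first that the cubes abut. Let $q=\lceil\sqrt r\rceil$ and divide each cube into $(48q)^3$ bricks. Put the vertices of a site in distinct bricks with local coordinates $(a,b,1)$, where $a,b\le q$.

Orient the edges. Route an edge from $(a,b,1)$ in $Q_s$ to $(a',b',1)$ in $Q_{s'}$ by four straight runs of bricks: vertically to a chosen level of $Q_s$, along the first axis, along the second axis, and vertically to its end. Choose the levels so that edges starting at the same site receive different levels whenever they share $b$ or share $a'$. Each edge conflicts with fewer than $6q+42q$ others, so a greedy choice succeeds.

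For a given brick and starting site, at most one run in each horizontal direction meets the brick. Only seven starting sites are possible. A vertical run lies on the vertical line through an endpoint of its edge, and that endpoint belongs to the site of the brick or an adjacent one. Hence each brick is visited a bounded number of times.

Fix sufficiently many rational points inside each brick face, in the same positions on parallel faces, and give each crossing its own point. Within a brick we must join certain pairs of these points, and join at most six of them to the centre. In three dimensions this can be done by internally disjoint axis-parallel polygonal arcs with rational corners, running through the open brick. Only finitely many patterns occur, so all of them fit on one grid with a fixed number of points per brick.

Take the mesh to be twice as fine as this grid. Two neighbouring drawn mesh vertices are then a grid point and the midpoint of a drawn grid edge at that point, which gives property 2. Finally, pulling the cubes apart only lengthens the wires that cross their common faces. ∎

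### 3.2 The network with weights

Draw the graph of $B$ by Lemma 3.2, and fix $p\in\{3,\dots,6\}$. We impose the following conditions on the partition of unity.

**Assumption 3.1.**

1. The weight is constant on each net. Nets of layers $p,\dots,6$ that belong to the same block have the same weight.
2. At each junction the weights $w^1,\dots,w^p$ of the first $p$ layers are distinct and satisfy, up to a factor, exactly one linear relation $\sum_tc_tw^t=0$. The $c_t$ are nonzero and independent of the junction, and $c_1=1$.
3. At each other drawn vertex, the undrawn edges have one common weight, different from the weight of the net.

The requirements in condition 3 do not interfere with one another, because an undrawn edge touches at most one drawn vertex. Nothing is assumed about edges away from the drawing.

For each column $j$, choose a junction $(k,j,1)$. Let $g_j\in\mathbb R^n$ be the signed coordinate vector that measures the inflow along its layer-one edge, and let $J$ have rows $g_j^T$.

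**Lemma 3.3.** *Under Assumption 3.1, $JV_G^\perp=\ker B$. More precisely, there is a linear map $y\mapsto Y(y)$ from $\ker B$ to $V_G^\perp$ with $JY(y)=y$. The flow $Y(y)$ vanishes off the drawing, and has modulus at most $|y_j|\max_t|c_t|$ on wires ending at junctions of column $j$.*

**Proof.** Let $Y\in V_G^\perp$. At a drawn vertex other than a junction, exactly two weights occur. They are independent, so by (4) the flow along the net is conserved there. At a junction $v$, condition (4) gives $z_{v,w^t}^TY=c_t\lambda(v)$ for a number $\lambda(v)$.

Fix $t\le3$ and a block of $\mathcal P_t$. Consider its net or, if $t=p=3$, the union of its nets in layers $3,\dots,6$. The inflows of $Y$ restricted to this subgraph sum to zero over its vertices. They equal $c_t\lambda(v)$ at the junctions and vanish elsewhere. Thus $\lambda$ sums to zero on the block, and (7) gives $JY\in\ker B$.

Conversely, take $y\in\ker B$ and define $\lambda$ by (7). For each junction $v$ and each $t\le p$, send the flow $c_t\lambda(v)$ to $v$ from its hub in layer $t$. Put zero on all other edges. Condition (4) holds at junctions by the relation between the weights, at hubs by (7), and trivially elsewhere. ∎

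We now meet Assumption 3.1 in three settings. In the first two we take $p=3$ and choose a weight $w_j^{col}$ for the nets of each column and a weight $w_k^{row}$ for the nets of each row, distinct whenever $B_{kj}\ne0$. The entry net receives $\frac12(w_j^{col}+w_k^{row})$. Then $(c_1,c_2,c_3)=(1,-\frac12,-\frac12)$.

• **(a) Cubic subdomains and entries $0,\frac12,1$.** Take a box decomposition with $1/H\ge m+1$ and $\delta\ge\ell h$, and put $Q_s:=sH+[0,\ell h]^3$. Each $Q_s$ lies in the eight subdomains around the cross point $sH$. The convex hull of two adjacent cubes lies in the four subdomains around the segment joining their cross points.

Colour the subdomains as a chessboard. Let $w_j^{col}$ be the unit vector of a black subdomain containing the hull of the cubes of column $j$. Let $w_k^{row}$ be the unit vector of a white subdomain containing the cube of row $k$. For condition 3, use the unit vector of another subdomain containing the relevant cube or hull. Give all remaining edges their Boolean weights.

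• **(b) Close to a given partition of unity.** Let the decomposition and its weights $w^*$ be arbitrary. Suppose that a mesh cube $Q$ of side $m\ell h$ lies in at least two subdomains, and that the values of $w^*$ on $Q$ are admissible on all of $Q$. Tile $Q$ by the cubes $Q_s$, and fix $\eta>0$. Let $\omega$ be the largest difference between values of $w^*$ on edges of $Q$ at most $2\ell h$ apart, using maximum norms throughout.

The weights admissible on $Q$ form a simplex of positive dimension. Let $w_j^{col}$ be a value of $w^*$ in a cube of column $j$. Choose $w_k^{row}$ within $\eta/2$ of a value of $w^*$ in the cube of row $k$, avoiding the at most three weights of its columns. For condition 3, move the weight of the net by at most $\eta/2$. Keep all other weights.

The new weights differ from $w^*$ by at most $\eta+\omega$. If $w^*$ is constant on $Q$, the change is arbitrarily small. If $w^*$ has Lipschitz constant $O(1/\delta)$, then $\omega=O(\ell h/\delta)$.

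• **(c) Any prescribed dependence.** Let $\mathcal W$ be a linearly dependent set of at most six distinct weights, all admissible on a mesh cube $Q$ of side $m\ell h$. Tile $Q$ as before. A minimal dependent subset $w^1,\dots,w^p$ has $3\le p\le6$ and satisfies condition 2. Give layer $t$ the weight $w^{\min(t,p)}$, and use another member of $\mathcal W$ for condition 3. The remaining weights are arbitrary. In this setting, constants may depend on $\mathcal W$.

It remains to recover $x$ from a coarse solve. Take $B$ from Lemma 3.1 and the right-hand side $F:=Ag_0$. The exact residual $Y:=A(g_0-P_0g_0)$ lies in $V_G^\perp$, so Lemma 3.3 gives

$$JY=\rho\,\hat x,\qquad\rho=g_0^TY=\|g_0-P_0g_0\|_A^2 .$$

To bound $\rho$ from below, we use $Y(\hat x)\perp V_G$ and $|Y(\hat x)|^2\le CnX^2$:

$$1=\big((g_0-P_0g_0)^TY(\hat x)\big)^2\le\frac{C\rho\,nX^2}{\lambda_{min}(A)}.$$

Let $\tilde U$ be a coarse solve of accuracy $\zeta$, and put $\tilde Y:=F-A\tilde U$. Then $|\tilde Y-Y|\le\zeta\lambda_{max}(A)$, so

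$$|\rho^{-1}J\tilde Y-\hat x|_\infty\le\theta:=C\zeta\,n\,\kappa(A)X^2 .$$

If $\theta\le\frac12$, the quotients $\tilde x_j:=g_j^T\tilde Y/g_0^T\tilde Y$ satisfy $|\tilde x_j-x_j|\le2\theta(1+|x_j|)\le2\theta X$. This proves the main reduction.

**Theorem 3.4.** *Let $Sx=b$ be an $(m,r)$-system, and let $\mu,\varepsilon,\gamma$ be arbitrary. In each of the settings (a), (b), (c), with the above $\ell=O(\sqrt r)$, one can construct a partition of unity and a right-hand side in $O(n)$ operations and weight assignments, with the following property. Any coarse solve on $V_G$ of accuracy $\zeta$ yields, in $O(n)$ further operations, a vector $\tilde x$ such that*

$$|\tilde x-x|_\infty\le C\zeta\,n\,\kappa(A)\,X^3,$$

*provided this bound is at most one. In setting (a), the choice $H=1/(m+1)=4\delta=4\ell h$ gives $n=O(m^3r^{3/2})$. The same size holds in (b) and (c) when $Q$ fills a fixed fraction of $\Omega$.*

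The condition number of $S$ does not enter, except through the size of the solution.

Suppose, for some $\alpha\ge1$, that coarse solves could be done in $\tilde O(n^\alpha)$ operations for $\mu=\varepsilon=\gamma=1$, box decompositions and entries $0,\frac12,1$. Then every $(m,r)$-system with polynomially bounded $X$ could be solved in $\tilde O((m^3r^{3/2})^\alpha)$ operations.

For $\alpha=1$ this would give nearly linear time for all such three-dimensional stencil systems with entries of logarithmic length, including indefinite Helmholtz systems. It would also give $\tilde O(r^{3/2})$ for general sparse systems. We know of no such algorithms. For comparison, the recent general solver [12] has cost proportional, up to logarithms, to the number of nonzeros times the dimension.

Setting (b) shows that estimate (1) cannot detect this difficulty, since $\tau_0$ is continuous in the weights. Setting (c) gives a dichotomy for a fixed finite list of permitted weights. If every six or fewer of them are independent, Proposition 2.1 always applies, with cost $\tilde O(n)$ when $\mu=\varepsilon=1$ and $\gamma=h^{-2}$. Otherwise Theorem 3.4 applies to the same well-conditioned $A$, on any sufficiently large cube where such a dependent subset is admissible.

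### 3.3 Inexact coarse solves

We now prove a lower bound that does not rely on the difficulty of other problems. It concerns inexact coarse operators on $V_G$ written as

$$Z\tilde E^{-1}Z^T=\sum_\nu z_\nu z_\nu^T.\tag{8}$$

The vectors $z_\nu$ necessarily lie in $V_G$. For $\tilde E=I$ they can be taken to be the columns of $Z$. For an additive subspace correction method on $V_G$, with any number of levels and any SPD subspace solvers, each can be taken in one of the subspaces.

Take a box decomposition, put $m:=1/H-1$, and fix an integer $\Delta$ with $1\le\Delta\le m/4$. Divide each line of sites in the first coordinate direction into consecutive *chains* of $4\Delta$ sites, discarding any remainder. The number of chains is

$$N_\Delta:=m^2\lfloor m/(4\Delta)\rfloor .$$

Give each chain unknowns $y_0,\dots,y_{4\Delta}$. At its $s$th site impose $y_{s-1}=2y_s$ if $s\le2\Delta$, and $y_s=2y_{s-1}$ otherwise. Writing doublings as in Lemma 3.1 gives a ternary $(m,2)$-matrix. Its kernel has one basis vector per chain, with $y_s=2^{|s-2\Delta|}$. Realise this matrix in setting (a), which requires only $\delta\ge\ell_0h$ for an absolute constant $\ell_0$.

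Let $Y_i\in V_G^\perp$ be the flow given by Lemma 3.3 for chain $i$. Fix a *midplane* between its two central cubes, using the same plane for chains side by side. Distinct midplanes are then at least $4\Delta H$ apart. We identify edges with their midpoints. Let $Y_i^+$ be the part of $Y_i$ strictly to the right of its midplane, and $Y_i^0$ the part of $Y_i^+$ within distance $\Delta H$ of that plane.

Call $z_\nu$ *local* if its support has diameter at most $\Delta H$, and suppose that fewer than $N_\Delta$ of the $z_\nu$ are not local. We can then choose coefficients with $\max_i|a_i|=1$ such that $Y^+:=\sum_ia_iY_i^+$ is orthogonal to all the nonlocal vectors. Put $Y^0:=\sum_ia_iY_i^0$, and let $\lambda_-$ and $\lambda_+$ be the extreme eigenvalues of $E\tilde E^{-1}$. We bound $\sum_\nu(z_\nu^TY^+)^2$ from both sides.

• **Upper bound.** Let $z_\nu$ be local. If its support lies on one side of the midplane of chain $i$, then $z_\nu^TY_i^+=0$. On the left this is immediate, and on the right $z_\nu^TY_i^+=z_\nu^TY_i=0$.

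Thus $z_\nu^TY^+=0$ unless the support straddles a midplane. If it does, the support lies within $\Delta H$ of that plane and misses the $Y_i^0$ belonging to other planes, so $z_\nu^TY^+=z_\nu^TY^0$.

The flows of different chains have disjoint supports, so the entries of $Y^0$ are at most $C2^\Delta$ in modulus. Using $T\le A^{-1}$, we obtain

$$\sum_\nu(z_\nu^TY^+)^2\le\sum_\nu(z_\nu^TY^0)^2\le\lambda_+(Y^0)^TTY^0\le\frac{C\lambda_+\,n\,4^\Delta}{\lambda_{min}(A)}.$$

• **Lower bound.** Take a chain with $|a_i|=1$, and let $U$ be the difference of the vectors $g_j$ for its two end unknowns. These unknowns are equal throughout $\ker B$. By Lemma 3.3, $U$ is orthogonal to $V_G^\perp$, so $U\in V_G$. Moreover $|U|^2=2$ and $|U^TY^+|=4^\Delta$. Hence

$$\sum_\nu(z_\nu^TY^+)^2\ge\lambda_-(Y^+)^TTY^+\ge\lambda_-\frac{(U^TY^+)^2}{\|U\|_A^2}\ge\frac{\lambda_-\,16^\Delta}{2\lambda_{max}(A)}.$$

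Comparing the two bounds gives the following.

**Theorem 3.5.** *Consider a box decomposition with $\delta\ge\ell_0h$, and an integer $1\le\Delta\le(1/H-1)/4$. There is a partition of unity with entries $0,\frac12,1$ such that, for all coefficients, every SPD $\tilde E$ of the form (8) with fewer than $N_\Delta$ nonlocal vectors satisfies*

$$\frac{\lambda_{max}(E\tilde E^{-1})}{\lambda_{min}(E\tilde E^{-1})}\ge\frac{c\,4^\Delta}{n\,\kappa(A)}.$$

The method with exact coarse solves converges well on these examples.

**Lemma 3.6.** *Let $\mu=\varepsilon=1$ and $\gamma\le h^{-2}$. On a box decomposition, $\tau_0$ is bounded in terms of $H/h$ alone, for every partition of unity.*

**Proof.** Constants in this proof depend on $H/h$. After multiplication by $h$, the local matrices are $A_j=K_j+\gamma h^2M_j$ and $A_j^{Neu}=K_j^{Neu}+\gamma h^2M_j^{Neu}$, where the curl and mass matrices range over a finite set. As in Lemma 2.2, a curl-free vector on $\Omega_j$ is the gradient of a function vanishing on $\Omega_j\cap\partial\Omega$. Thus $\ker K_j\subset\ker K_j^{Neu}=R_jG$.

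The vector $U:=(I-\xi_{0j})V$ is $A_j$-orthogonal, and hence $M_j$-orthogonal, to $\ker K_j$. Therefore $|U|\le C\|U\|_{K_j}$, and

$$\|D_jU\|_{A_j}\le C|U|\le C\|U\|_{A_j}\le C\operatorname{dist}(V,R_jG)\le C\|V\|_{A_j^{Neu}}.\qquad∎$$

To collect these results, take $\mu=\varepsilon=\gamma=1$, $H=4\delta=4\ell_0h$ and $\Delta=\lfloor m/4\rfloor$, with $h$ small. Then $\kappa(A)=O(h^{-2})$, the exact two-level method has a bounded condition number, and GenEO adds no vector at a sufficiently large fixed threshold.

Nevertheless, every operator (8) has $\kappa(\tilde E^{-1}E)\ge e^{c/h}$, unless at least $cn^{2/3}$ of its vectors have support of diameter greater than $\frac15$. In particular, $\kappa(E)\ge e^{c/h}$ for every basis of $V_G$ with supports of diameter at most $\frac15$, however it is scaled. On the larger space $\widehat V_G$, Theorem 2.3 gives coarse solves for the same example in $\tilde O(n)$ operations.

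#### Scope

All results are proved for the uniform cubic mesh of the cube. The partitions of unity in Section 3 are built for the purpose, and we do not claim that those generated by existing software behave in the same way. Theorem 3.4 is a reduction, while Theorem 3.5 is unconditional within the class (8). Neither concerns other coarse spaces, such as that of [14]. The bounds in Theorem 2.3 are uniform only when $\Theta$ is bounded.

## References

[1] N. Bootland, V. Dolean, F. Nataf and P.-H. Tournier. Two-level DDM preconditioners for positive Maxwell equations. arXiv:2012.02388, 2020.

[2] N. Bootland, V. Dolean, F. Nataf and P.-H. Tournier. A robust and adaptive GenEO-type domain decomposition preconditioner for H(curl) problems in three-dimensional general topologies. arXiv:2311.18783, revised 2025.

[3] F. Nataf. Mathematical analysis of robustness of two-level domain decomposition methods with respect to inexact coarse solves. *Numer. Math.* 144, 2020.

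[4] R. Kyng and P. Zhang. Hardness results for structured linear systems. *SIAM J. Comput.* 49, 2020.

[5] M. Ding, R. Kyng, M. Probst Gutenberg and P. Zhang. Hardness results for Laplacians of simplicial complexes via sparse-linear equation complete gadgets. arXiv:2202.05011, 2022.

[6] Y. Augenstein. Maxwell's equations are universal for sparse linear algebra. arXiv:2610.38913, 2026.

[7] J. A. De Loera and S. Onn. All linear and integer programs are slim 3-way transportation programs. *SIAM J. Optim.* 17, 2006.

[8] A. N. Kolmogorov and Ya. M. Barzdin. On the realization of networks in three-dimensional space. *Problemy Kibernetiki* 19, 1967.

[9] M. B. Cohen, B. T. Fasy, G. L. Miller, A. Nayyeri, R. Peng and N. Walkington. Solving 1-Laplacians in nearly linear time: collapsing and expanding a topological ball. *Proc. SODA*, 2014.

[10] D. A. Spielman and S.-H. Teng. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. *SIAM J. Matrix Anal. Appl.* 35, 2014.

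[11] R. Hiptmair. Finite elements in computational electromagnetism. *Acta Numerica* 11, 2002.

[12] J. A. Kelner. Solving linear systems in $\tilde O(mn\log\frac{\kappa}{\epsilon})$ bit operations. arXiv:2609.38101, 2026.

[13] I. Babuška and U. Banerjee. Stable generalized finite element method (SGFEM). *Comput. Methods Appl. Mech. Engrg.* 201–204, 2012.

[14] C. Ma and Y. Zhang. Multiscale model reduction and two-level Schwarz preconditioner for H(curl) elliptic problems. arXiv:2506.07381, 2025.
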